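# Adaptive density estimation with arbitrarily many artificial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y=m(X)$ has a density $f$. We are given $n$ observations of $(X,Y)$ and $N$ artificial values of $Y$, obtained by applying an estimate of $m$ to further observations of $X$. Felber, Kohler and Krzyżak (2015) estimate $f$ by a convex combination of two kernel estimates and choose its parameters by the combinatorial method. The expected $L_1$ error is at most three times that of the best parameters plus a term of order $\sqrt{(\log n+\log N)/n}$. We ask whether more artificial data really make the choice harder. For the combinatorial method with the naive kernel they do: even if $m$ is known, its criterion can become asymptotically constant when $(\log N)/n\to\infty$. A different rule is constructed which keeps the factor three and has an additional error of order $\sqrt{(\log n)/n}$, uniformly in $N$, in $f$ and in the estimate of $m$. It applies to every bounded, symmetric, unimodal kernel with a finite first moment. For the naive kernel and $N\ge n^3$ this order is shown to be optimal in the worst case over $m$ and its estimate, whatever constant replaces three.

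*AMS classification:* Primary 62G07; secondary 62G20.

## 1 Introduction

Consider independent copies $X_1,X_2,\dots$ of a random vector $X\in\mathbb R^d$ and a measurable function $m$ for which $Y=m(X)$ has a density $f$ on $\mathbb R$. With $Y_i=m(X_i)$, we want to estimate $f$ from
$$(X_1,Y_1),\dots,(X_n,Y_n),\ X_{n+1},\dots,X_{n+N}.$$
Typically $m$ is an expensive model of a technical system, while values of $X$ cost almost nothing. So $N$ can be far larger than $n$.

Set $l_n=\lfloor n/2\rfloor$ and let $m_n$ be any estimate of $m$ computed from the pairs $(X_i,Y_i)$ with $l_n<i\le n$. Let $\nu_1$ be the empirical measure of the real data $Y_{l_n+1},\dots,Y_n$, and $\nu_2$ that of the artificial data $m_n(X_{n+1}),\dots,m_n(X_{n+N})$. We also allow $N=\infty$. This means that $\mathbf P_X$ is known and $\nu_2$ is its image under $m_n$. For a density $K$, the kernel, write $K_h(u)=K(u/h)/h$ and $K_h*\nu(y)=\int K_h(y-x)\,\nu(dx)$. Devroye, Felber and Kohler (2013) introduced estimates of the form
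$$f_\theta=w\,K_{h_1}*\nu_1+(1-w)\,K_{h_2}*\nu_2,\qquad \theta=(h_1,h_2,w)\in\Theta=(0,\infty)^2\times[0,1].\tag{1}$$
For the naive kernel $K=\frac12 1_{[-1,1]}$, Felber, Kohler and Krzyżak (2015, Theorem 4) use $Y_1,\dots,Y_{l_n}$ to choose a parameter $\hat\theta$ with
$$\mathbf E\|f_{\hat\theta}-f\|\le 3\inf_{\theta\in\Theta}\mathbf E\|f_\theta-f\|+c\,\sqrt{\frac{\log n+\log N}{n}},\tag{2}$$
where $\|\cdot\|$ is the $L_1$ norm and $c$ is a constant. This bound gets worse when artificial data are added, and for $N=\infty$ it says nothing. Can there be too many artificial data? That is, can a fixed number of real observations become insufficient for choosing $\theta$ as $N$ grows?

The method behind (2) goes back to Yatracos (1985) and Devroye and Lugosi (1997, 2001). It rests on shatter coefficients, which grow with the number of points being smoothed. Baraud, Halconruy and Maillard (2022) weaken the Vapnik–Chervonenkis condition needed for such results, but still require one. Bousquet, Kane and Moran (2019) determine the best leading factor for finitely many candidates. Ashtiani et al. (2020) treat infinite families, such as Gaussian mixtures, by first generating finitely many candidates from a few sample points. For location-dependent bandwidths, on the other hand, tuning within a constant factor is impossible (Devroye and Lugosi (2000)). Later work on artificial data, e.g., Kohler and Krzyżak (2021), concerns rates under smoothness assumptions. We know of no version of (2) that is uniform in $N$.

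In this article we show that the dependence on $N$ belongs to the method and not to the problem. The combinatorial method does break down for very large $N$. However, another rule satisfies (2) without $\log N$. More generally, it chooses the bandwidth in $K_h*\nu$ for an arbitrary probability measure $\nu$, with an additional error that does not depend on $\nu$.

Felber, Kohler and Krzyżak (2015, Remark 1) ask whether the additional error can be made smaller than $1/\sqrt n$, in particular for large $N$. We show that, in the generality of (2), not even the factor $\sqrt{\log n}$ can be removed.

Section 2 describes the breakdown, Section 3 the new rule and Section 4 the lower bound. The proofs are in Section 5.

## 2 The combinatorial method with many artificial data

In this section $K$ is the naive kernel. Let $\hat\mu$ be the empirical measure of $Y_1,\dots,Y_{l_n}$ and set
$$\mathcal A=\big\{\{f_{\theta}>f_{\theta'}\}:\theta,\theta'\in\Theta\big\},\qquad \Delta_\theta=\sup_{A\in\mathcal A}\Big|\int_Af_\theta-\hat\mu(A)\Big|\le1 .$$
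The rule in (2) takes any $\hat\theta$ with
$$\Delta_{\hat\theta}<\inf_{\theta\in\Theta}\Delta_\theta+1/n.\tag{3}$$
It fails in the most favourable situation.

**Theorem 1** *Let $n\ge2$ and $N<\infty$. Let $X$ be uniform on $[0,1]$ and $m_n(x)=m(x)=x$. Then*
$$\mathbf E\Big\{1-\inf_{\theta\in\Theta}\Delta_\theta\Big\}\le 25\,N^{-1/(2n+2)}.$$
*In particular, if $N\ge n^{4n+4}$, then with probability at least $1-25/n$ every $\theta\in\Theta$ satisfies (3).*

So the criterion becomes constant when $(\log N)/n\to\infty$. For $N\ge n^{4n+4}$, condition (3) admits, with probability tending to one, the parameter $(n,n,0)$. Its error tends to $2$, while the best error tends to $0$. Hence $\log N$ cannot be deleted from (2) for this rule.

**Remark 1.** Keeping only $N'=N'(n)$ of the artificial data is no remedy. Let $m_n=m$ and let $f$ be uniform on $\bigcup_{i=1}^V[iV,iV+1]$, $V\ge2$. The intervals which contain none of the $n+N'$ data points have probability at least $1-(n+N')/V$. Every estimate (1) built from these points gives them mass at most $3/V$. For large $V$ all these estimates have error close to $2$, whereas the best error with $N$ points tends to $0$ as $N\to\infty$.

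## 3 A choice of the parameters for arbitrarily many artificial data

In this section we assume that

**(K)** $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, with $\int|u|K(u)\,du<\infty$.

Let $\nu_1,\dots,\nu_k$ be given probability measures on $\mathbb R$, and let $Y_1,\dots,Y_l$, $l\ge8$, be independent with density $f$. We choose among the densities
$$f_\theta=\sum_{i=1}^k w_i\,K_{h_i}*\nu_i,\qquad h_i>0,\quad w_i\ge0,\quad\sum_{i=1}^k w_i=1 .$$
As in Ashtiani et al. (2020), one part of the sample produces finitely many candidates and the other part selects one of them. The difficulty is the first step, because a measure can have structure on any number of scales. Set
$$T=\lfloor l/2\rfloor,\qquad\gamma=T^{-2},\qquad L=T^{11}.$$
For a probability measure $\nu$ we define a set $H(\nu)$ of bandwidths from $Y_1,\dots,Y_T$ as follows.

*Grids.* A grid is given by $\sigma\in\{i/T:i=T,\dots,T^3-1\}$ and $\alpha\in\{0,\dots,T^2-2\}$. For $j\in\mathbb Z$ put
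$$\lambda_j=\sigma T^{-2j},\qquad \beta_j=\lambda_j/T=T\lambda_{j+1}.$$
The points $\lambda_j(i+\alpha/(T^2-1))$, $i\in\mathbb Z$, cut $\mathbb R$ into half-open *cells of level $j$*. Each is a union of $T^2$ cells of level $j+1$. Let $I_j(y)$ be the cell of level $j$ containing $y$, and let $E_j$ be the operator which averages a function over each cell of level $j$. Put
$$p_j(y)=\frac{\nu(I_j(y))}{\lambda_j},\qquad r_j=\sqrt{p_j},\qquad q_j=1-\frac{E_jr_{j+1}}{r_j}\in[0,1],$$
with $q_j=1$ where $p_j=0$. Define $C_j$, $j\in\mathbb Z$, by $C_0=0$ and $C_{j+1}-C_j=q_j$. This is the Hellinger process of the histograms $p_j$ (cf. Jacod and Shiryaev (2003), Chapter IV). It increases at those levels at which $\nu$ has structure near $y$.

*Blocks.* For $z\in\mathbb R$ and $u\in\mathbb Z$ let
$$B_u(z)=\{j\in\mathbb Z:u\gamma\le C_j(z)<(u+1)\gamma\}.$$
For $e\in\{0,1\}$, the nonempty sets $B_u(z)\cup B_{u+1}(z)$ with $u\equiv e \pmod 2$ partition $\mathbb Z$ into intervals, called *blocks*. We write a finite interval of integers as $J=\{a_J,\dots,b_J-1\}$.

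*Comparison of blocks.* Given three more points $y_1,y_2,y_3$, put $R_j=r_j(y_1)r_j(y_2)r_j(y_3)$. A finite block $J$ is *active* if
$$C_{b_J}(y_i)-C_{a_J}(y_i)\ge\gamma\qquad(i=1,2,3).$$
Let $J$ and $J'$ be active, with $J$ before $J'$. Then $J'$ *beats* $J$ if $R_{a_{J'}}>R_{b_J}$, and otherwise $J$ beats $J'$. A block is *retained* if it is infinite, or if it is active and beaten by at most $L$ blocks.

*Bandwidths.* Consider all grids, both values of $e$, and all $(z,y_1,y_2,y_3)=(Y_{i_0},\dots,Y_{i_3})$ with distinct indices in $\{1,\dots,T\}$. Whenever one of the two parts $B_u(z)$, $B_{u+1}(z)$ of a retained block has a largest element $j$, put $\beta_j$ and $\beta_{j-1}$ into $H(\nu)$. Finally, let $p_\infty$ be the density of the absolutely continuous part of $\nu$, and add the largest $h_\infty\in\{1,\frac12,\frac14,\dots\}$ with $\|K_{h_\infty}*p_\infty-p_\infty\|\le1/T$.

Any $v$ retained active blocks satisfy $v(v-1)/2\le vL$, and at most two blocks are infinite. So at most $2L+3$ blocks are retained in each case, and
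$$\#H(\nu)\le T^5\cdot2\cdot T^4\cdot(2L+3)\cdot4+1\le T^{23}.\tag{4}$$

*Selection.* Let $\Theta'$ be the finite set of parameters with $h_i\in H(\nu_i)$ and $Tw_i\in\mathbb Z$ for all $i$. Let $\mu'$ be the empirical measure of $Y_{T+1},\dots,Y_l$. Choose $\tilde\theta\in\Theta'$ to minimize $\max_A|\int_Af_\theta-\mu'(A)|$, where $A$ ranges over the sets $\{f_{\theta'}>f_{\theta''}\}$ with $\theta',\theta''\in\Theta'$.

**Theorem 2** *Assume (K). There is a constant $c_1$, depending only on $K$, such that for all $l\ge8$, $k\ge1$, all probability measures $\nu_1,\dots,\nu_k$ and all densities $f$,*
$$\mathbf E\|f_{\tilde\theta}-f\|\le3\inf_\theta\|f_\theta-f\|+c_1\sqrt{\frac{k\log l}{l}}.$$
*The infimum is over all positive bandwidths and all weights.*

**Corollary 1** *Assume (K), let $n\ge16$, and apply the rule to (1) with $k=2$ and $l=l_n$. Then for every $N\in\mathbb N\cup\{\infty\}$, every estimate $m_n$, and all $X$ and $m$ such that $f$ exists,*
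$$\mathbf E\|f_{\tilde\theta}-f\|\le3\,\mathbf E\inf_{\theta\in\Theta}\|f_\theta-f\|+c_2\sqrt{\frac{\log n}{n}},$$
*where $c_2$ depends only on $K$.*

**Proof.** The pair $(\nu_1,\nu_2)$ is independent of $Y_1,\dots,Y_{l_n}$. Condition on it and apply Theorem 2. $\square$

**Remark 2.** Theorem 2 also covers artificial data from several estimates of $m$. The exponent in (4) is far too large for computation, so we do not propose the rule for practical use and report no simulations.

## 4 A lower bound on the additional error

The next result holds for all estimates, including those not of the form (1).

**Theorem 3** *Let $K$ be the naive kernel and let $X$ be uniform on $[0,1]$. There is an absolute constant $n_0$ such that for each $n\ge n_0$ a nonrandom function $m_n$ with the following property exists. For every $N\ge n^3$, including $N=\infty$, and every estimate $\hat f$, which may use $m_n$ and $\mathbf P_X$, there is a measurable $m$ with $\sup_x|m(x)-m_n(x)|\le1/n$ such that $m(X)$ has a density $f$ and*
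$$\inf_{\theta\in\Theta}\mathbf E\|f_\theta-f\|\le2n^{-3/4},\qquad \mathbf E\|\hat f-f\|\ge\frac1{200}\sqrt{\frac{\log n}{n}}.$$

Together with Corollary 1 this determines the price of choosing $\theta$. For the naive kernel, any leading constant that is at least three, and all $N\ge n^3$, the smallest additional error valid for all $X$, $m$ and $m_n$ has the exact order $\sqrt{(\log n)/n}$.

**Remark 3.** The functions $m$ in Theorem 3 are not smooth. The theorem answers the question of Felber, Kohler and Krzyżak (2015) for inequalities which, like (2), assume nothing about $m$ and $m_n$. It does not exclude a smaller additional error for particular smoothness classes and regression estimates.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

We construct a set in $\mathcal A$ which contains $Y_1,\dots,Y_l$, $l=l_n$, and has small mass under every $f_\theta$. Put $\delta=3N^{-1/(2l+1)}$. It suffices to prove the bound $14\sqrt\delta$, so we may assume $\delta<1/8$. Let $\eta=\delta/N$ and $Z_j=X_{n+j}$, $j\ge1$.

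For $h\ge1/4$ we have $(h+\eta)/h<1+1/N$. Hence one additional point in the window outweighs its greater length, and
$$A_h:=\{K_{h+\eta}*\nu_2>K_h*\nu_2\}=\{y:h<|y-Z_j|\le h+\eta\text{ for some }j\le N\}.$$
This set belongs to $\mathcal A$ and has Lebesgue measure at most $2\delta$.

Let $R=\lceil\delta^{-1}(2/\delta^2)^l\rceil$. Then $l^2R\le l^22^{l+1}\delta^{-(2l+1)}\le N$, so $R\eta\le\delta/l^2$. Put $s_i=1$ if $Y_i\le1/2$ and $s_i=-1$ otherwise. The intervals
$$W_{i,v}=\{Y_i+s_iu:\tfrac14+v\eta<u\le\tfrac14+(v+1)\eta\},\qquad i\le l,\quad 0\le v<R,$$
lie in $[0,1]$. They are disjoint unless two of the points $Y_i+s_i/4$ are within distance $2R\eta$. These points are independent with a density bounded by $2$, so that event has probability at most $4l^2R\eta\le4\delta$.

Let $N'$ be an independent Poisson variable with mean $\delta N$. Call $v$ successful if each of $W_{1,v},\dots,W_{l,v}$ contains one of $Z_1,\dots,Z_{N'}$. Given $Y_1,\dots,Y_l$, disjoint intervals $W_{i,v}$ receive independent Poisson numbers of these points, with mean $\delta^2$. In the disjoint case the probability that no $v$ is successful is therefore at most
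$$\big(1-(\delta^2/2)^l\big)^R\le e^{-1/\delta}\le\delta.$$
Let $\hat h=\frac14+v\eta$ for the first successful $v$, with $\hat h=\frac14$ if there is none, and put $A=A_{\hat h}$. Since $\mathbf P\{N'>N\}\le\delta$,
$$\mathbf P\{\hat\mu(A)=1\}\ge1-6\delta.\tag{5}$$

For a set $B$ let $M_B(u)=\sup_{h>0}K_h*1_B(u)$. Then
$$\sup_\theta\int_Af_\theta\le\int M_A\,d\nu_1+\int M_A\,d\nu_2 .$$
If $B$ has measure at most $2\delta$, then $\{M_B>x\}$ has measure at most $6\delta/x$ by the Hardy–Littlewood maximal inequality. Thus
$$\int_0^1M_B(u)\,du\le\int_0^1\min\{1,6\delta/x\}\,dx\le5\sqrt\delta.$$
The points $Y_{l+1},\dots,Y_n$ are uniform and independent of $A$. So $\mathbf E\int M_A\,d\nu_1\le5\sqrt\delta$.

Now condition on $N'$ and let $N'<j\le N$. The set $A$ is the union of a set independent of $Z_j$ and two intervals of length $\eta$ at distance at least $1/4$ from $Z_j$. Hence the conditional mean of $M_A(Z_j)$ is at most $5\sqrt\delta+4\eta$. Using $M_A\le1$ for $j\le N'$, we get $\mathbf E\int M_A\,d\nu_2\le5\sqrt\delta+5\delta$. With (5),
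$$\mathbf E\{1-\inf_\theta\Delta_\theta\}\le11\delta+10\sqrt\delta\le14\sqrt\delta .$$
If $N\ge n^{4n+4}$, Markov's inequality shows that $\inf_\theta\Delta_\theta>1-1/n$ with probability at least $1-25/n$. On this event every $\theta$ satisfies (3). $\square$

### 5.2 Proof of Theorem 2

Put $c_K=\max\{1,K(0),\int|u|K(u)\,du\}$. By (K) we have $K_{h'}\ge(h/h')K_h$ for $h\le h'$, and $K$ has total variation $2K(0)$. Hence
$$\|K_h-K_{h'}\|\le2(1-h/h'),\qquad\|K_h(\cdot-x)-K_h(\cdot-x')\|\le2c_K|x-x'|/h.\tag{6}$$

In Lemmas 1–3 the measure $\nu$ and the grid are fixed. On a cell of level $a$, equipped with normalized Lebesgue measure, $(p_j)_{j\ge a}$ is a martingale. The sequence $(r_j)_{j\ge a}$ is a supermartingale with $E_jr_{j+1}=(1-q_j)r_j$. If $p_j(y)=0$, then $p_{j'}(y)=0$ for all $j'\ge j$.

For a finite interval $J$ let $\chi_J$ be the indicator of $\{C_{b_J}-C_{a_J}\ge\gamma\}$. It is constant on the cells of level $b_J$. Put $\kappa=32/\gamma$.

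**Lemma 1** *Let $\mathcal J$ be a family of disjoint finite intervals of integers.*

*a) If $a_J\ge j$ for all $J\in\mathcal J$, then $\sum_{J\in\mathcal J}E_j\{(r_{a_J}+r_{b_J})\chi_J\}\le\kappa\,r_j$.*

*b) For every density $p$, $\ \sum_{J\in\mathcal J}\big(\int\sqrt p\;r_{b_J}\chi_J\big)^3\le14\,\kappa^{3/2}$.*

**Proof.** a) Let $J=\{a,\dots,b-1\}$. Work on a cell of level $a$ with $p_a>0$, and put $S_i=r_i/r_a$. Since $E_aS_b^2=1$,
$$\delta:=1-E_aS_b=E_a\sum_{i\in J}q_iS_i=\tfrac12E_a(1-S_b)^2 .$$
The sequence $(1-S_i)^2=1-2S_i+S_i^2$ is a submartingale. By Doob's inequality, $\min_{i\in J}S_i<1/2$ has probability at most $8\delta$. Outside this event, $\chi_J=1$ implies $\sum_{i\in J}q_iS_i\ge\gamma/2$, which has probability at most $2\delta/\gamma$. So $E_a\chi_J\le10\delta/\gamma$.

From $1+S_b\le3+(1-S_b)^2$ we get $E_a\{(1+S_b)\chi_J\}\le\kappa\delta$, that is,
$$E_a\{(r_a+r_b)\chi_J\}\le\kappa\,(r_a-E_ar_b).$$
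This also holds where $p_a=0$. Apply $E_j$ and sum over $J$. The assertion follows because the intervals are disjoint and $E_jr_i$ is nonnegative and nonincreasing in $i\ge j$.

b) Put $\psi_J=r_{b_J}\chi_J$, so that $\int\psi_J^2\le1$. For any $v$ members of $\mathcal J$, part a) gives
$$\int\Big(\sum_J\psi_J\Big)^2\le v+2\sum_J\int\psi_J\sum_{J'\text{ after }J}E_{b_J}\psi_{J'}\le v+2\kappa\sum_J\int p_{b_J}\le3\kappa v .$$
By the Cauchy–Schwarz inequality, any $v$ of the numbers $\int\sqrt p\,\psi_J$ have sum at most $\sqrt{3\kappa v}$. So the $v$-th largest is at most $\sqrt{3\kappa/v}$. Finally, $3^{3/2}\sum_{v\ge1}v^{-3/2}<14$. $\square$

The convergence of the last series is the reason for comparing blocks at three points.

**Lemma 2** *Fix a partition of $\mathbb Z$ into blocks, a finite block $J^*$ and $t\in J^*$. Let $y_1,y_2,y_3$ be independent with density $p_t$. Then*
$$\mathbf P\{J^*\text{ is active but not retained}\}\le3000\,T^{-8}.$$

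**Proof.** Write $J^*=\{a,\dots,b-1\}$. We bound the expected number of blocks which beat $J^*$.

A block $J$ before $J^*$ can beat it only if $J$ is active and $R_a\le R_{b_J}$. This event depends only on the cells of level $a$ containing the $y_i$. Since $a\le t$, its probability is unchanged if the $y_i$ have density $p_a$. It is therefore at most
$$\int_{\mathbb R^3}R_aR_{b_J}\prod_{i=1}^3\chi_J(y_i)\,dy=\Big(\int r_a\,r_{b_J}\chi_J\Big)^3 .$$
By Lemma 1 b), these probabilities sum to at most $14\kappa^{3/2}$.

For the blocks after $J^*$, condition on the cells of level $b$ containing the $y_i$. Since $t<b$, the $y_i$ are then independent and uniform on these cells. If $R_b=0$, no later block beats $J^*$. Otherwise a later block $J$ does so with conditional probability at most
$$\prod_{i=1}^3\frac{E_b\{r_{a_J}\chi_J\}(y_i)}{r_b(y_i)}.$$
Each factor is at most one. By Lemma 1 a), the factors with $i=1$ sum over $J$ to at most $\kappa$.

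So the expected number is at most $15\kappa^{3/2}\le3000\,T^3$. Markov's inequality with $L=T^{11}$ completes the proof. $\square$

The next lemma shows that the bandwidth hardly matters as long as $C_j$ hardly increases. For fixed $t\in\mathbb Z$ put
$$\rho(y)=\min\{j\ge t:C_{j+1}(y)-C_t(y)\ge\gamma\},\qquad\min\emptyset=\infty .$$
For $s\ge t$ the set $A_s=\{\rho>s\}$ is a union of cells of level $s$. Let $\nu|_{A_s}$ be the restriction of $\nu$ to it.

**Lemma 3** *For all integers $s\ge t$,*
$$\big\|K_{\beta_s}*(\nu|_{A_s})-p_t1_{A_s}\big\|\le\frac{7c_K}{T},\qquad\text{and}\qquad\int_{\{\rho=\infty\}}(p_t-K_{h_\infty}*\nu)_+\le\frac4T .$$

**Proof.** The variable $\tau=\min\{\rho,s+1\}$ is a stopping time with $C_\tau-C_t<\gamma$. Stopped at $\tau$, the process $r_j/\prod_{t\le i<j}(1-q_i)$ is a martingale whose denominator is at least $1-\gamma$. Hence $E_tr_\tau\ge(1-\gamma)r_t$. Also $E_tp_\tau=p_t$, so $\int(r_\tau-r_t)^2\le2\gamma$. By the Cauchy–Schwarz inequality,
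$$\int_{A_s}|p_{s+1}-p_t|\le\|p_\tau-p_t\|\le2\sqrt{2\gamma}\le3/T.\tag{7}$$

The measure $\nu|_{A_s}$ and the function $p_{s+1}1_{A_s}$ give the same mass to each cell of level $s+1$. By (6), their convolutions with $K_{\beta_s}$ differ in $L_1$ by at most $2c_K\lambda_{s+1}/\beta_s=2c_K/T$. Replacing $p_{s+1}$ by $p_t$ costs $3/T$ by (7).

The function $p_t1_{A_s}$ is nonnegative, constant on the cells of level $s$, and has integral at most one. A shift by $x$ changes it in $L_1$ by at most $2|x|/\lambda_s$. So convolution with $K_{\beta_s}$ changes it by at most $2c_K/T$. This proves the first inequality.

By Lebesgue's differentiation theorem, $p_s\to p_\infty$ almost everywhere. Fatou's lemma and (7) give $\int_{\{\rho=\infty\}}|p_\infty-p_t|\le3/T$. Since $K_{h_\infty}*\nu\ge K_{h_\infty}*p_\infty$, the second inequality follows from the choice of $h_\infty$. $\square$

The set $H(\nu)$ need not approximate every $K_h*\nu$ in $L_1$. It is enough to approximate the part that lies below $f$. To this end put
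$$D_\nu(h,h')=\int\min\{f,(K_h*\nu-K_{h'}*\nu)_+\}\le1 .$$

**Lemma 4** *There is a constant $c_3$, depending only on $K$, such that for all $\nu$, $f$ and $h>0$,*
$$\mathbf E\min_{h'\in H(\nu)}D_\nu(h,h')\le c_3/T .$$

**Proof.** *Step 1: choice of the grid.* There are $\sigma$ and $t$ with $\beta_t\le h\le(1+1/T)\beta_t$. By (6) we may assume $h=\beta_t$, at a cost of $2/T$. Put
$$\varphi=K_h*\nu,\qquad\varphi^\circ(y)=\int_{I_t(y)}K_h(y-x)\,\nu(dx)\le\varphi(y).$$
Then $\|\varphi-\varphi^\circ\|$ is the probability that $W$ and $W+h\xi$ lie in different cells of level $t$, where $W\sim\nu$ and $\xi\sim K$ are independent.

As $\alpha$ varies, the endpoints of these cells run exactly once through a lattice with spacing $\lambda_t/(T^2-1)$. So the average of this probability over $\alpha$ is at most
$$\frac{h\,\mathbf E|\xi|}{\lambda_t}+\frac1{T^2-1}\le\frac{2c_K}{T}.$$
Fix an $\alpha$ with $\|\varphi-\varphi^\circ\|\le2c_K/T$. Put $g=\min\{f,\varphi^\circ\}$ and note that
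$$g\le K(0)\,\nu(I_t(\cdot))/\beta_t\le c_KT\,p_t .\tag{8}$$

*Step 2: good bandwidths.* Let $G(x)=\int_{\{\rho<x\}}g$ for $x\in\mathbb Z\cup\{\infty\}$. For any set $A$ and any $h'$,
$$D_\nu(h,h')\le\|\varphi-\varphi^\circ\|+\int_{A^c}g+\int_A(\varphi^\circ-p_t)_++\int_A(p_t-K_{h'}*\nu)_+ .$$
On $A_t$ we have $\varphi^\circ\le K_{\beta_t}*(\nu|_{A_t})$. So for $A\subseteq A_t$ the third term is at most $7c_K/T$, by Lemma 3 with $s=t$. Lemma 3 gives the same bound for the last term if $(A,h')=(A_s,\beta_s)$ or $(A,h')=(\{\rho=\infty\},h_\infty)$. Thus, for $s\ge t$,
$$D_\nu(h,\beta_s)\le G(s+1)+\frac{16c_K}{T},\qquad D_\nu(h,h_\infty)\le G(\infty)+\frac{16c_K}{T}.\tag{9}$$

*Step 3: four suitable sample points.* For the proof only, mark each $Y_i$, $i\le T$, independently with probability $g(Y_i)/f(Y_i)$. Put $\zeta_i=\rho(Y_i)$ if $Y_i$ is marked and $\zeta_i=\infty$ otherwise. Then $\mathbf P\{\zeta_i<x\}=G(x)$. Let $\rho^*$ be the fourth smallest of $\zeta_1,\dots,\zeta_T$. With an independent copy $\zeta_{T+1}$, exchangeability gives
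$$\mathbf E\,G(\rho^*)=\mathbf P\{\zeta_{T+1}<\rho^*\}\le4/(T+1).\tag{10}$$

For $z\in\mathbb R$ let $u$ be the integer with $t\in B_u(z)$, and put $J^*(z)=B_u(z)\cup B_{u+1}(z)$. This is a block of the partition with $e\equiv u\pmod 2$. Both the block and the partition depend only on $z$.

Let $F$ be the event that, for some four marked points $(z,y_1,y_2,y_3)$ with distinct indices, $J^*(z)$ is active but not retained. For a fixed quadruple of indices, condition on $z$. By (8), the joint subdensity $\prod_i g(y_i)$ of the other three marked points is at most $(c_KT)^3\prod_ip_t(y_i)$. Lemma 2 therefore gives
$$\mathbf P(F)\le T^4\,(c_KT)^3\cdot3000\,T^{-8}=3000\,c_K^3/T.\tag{11}$$

We claim that outside $F$,
$$\min_{h'\in H(\nu)}D_\nu(h,h')\le G(\rho^*)+16c_K/T.\tag{12}$$
If $\rho^*=\infty$, take $h'=h_\infty$ in (9). Otherwise there are four marked points with $\rho(y_i)\le\rho(z)=\rho^*$ for $i=1,2,3$.

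For $t\le j\le\rho^*$ we have $C_t(z)\le C_j(z)<C_t(z)+\gamma$. Hence $J^*(z)$ contains $\{t,\dots,\rho^*\}$. Since $\rho(y_i)\le\rho^*$, this block is infinite or active, so outside $F$ it is retained.

Since $C_{\rho^*+1}(z)\ge C_t(z)+\gamma$, the part $B_u(z)$ has a largest element $j$, and $t\le j\le\rho^*$. Thus $\beta_j,\beta_{j-1}\in H(\nu)$. If $j=t$, then $D_\nu(h,\beta_j)=0$. If $j>t$, apply (9) with $s=j-1$. This proves (12), and the lemma follows from (10)–(12). $\square$

**Proof of Theorem 2.** Fix a parameter $\theta$, and let $\theta'$ have the same weights and the bandwidths $h_i'$. Pointwise,
$$(f-f_{\theta'})_+\le(f-f_\theta)_++\min\{f,(f_\theta-f_{\theta'})_+\}.$$
By Scheffé's identity and the subadditivity of $x\mapsto\min\{f(y),x\}$ on $[0,\infty)$,
$$\|f_{\theta'}-f\|\le\|f_\theta-f\|+2\sum_{i=1}^kD_{\nu_i}(h_i,h_i').$$
Rounding the weights to multiples of $1/T$ costs at most $2k/T$. So Lemma 4 yields
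$$\mathbf E\min_{\theta'\in\Theta'}\|f_{\theta'}-f\|\le\|f_\theta-f\|+2(c_3+1)k/T .$$

Theorem 6.3 of Devroye and Lugosi (2001) states that the minimum distance choice among finitely many densities satisfies
$$\|f_{\tilde\theta}-f\|\le3\min_{\theta'\in\Theta'}\|f_{\theta'}-f\|+4\max_A\Big|\int_Af-\mu'(A)\Big|.$$
By (4), $\#\Theta'\le T^{25k}$, so there are at most $T^{50k}$ sets $A$. They are independent of $\mu'$, which is based on at least $T$ observations. By Hoeffding's lemma the last maximum has expectation at most $\sqrt{\log(2T^{50k})/(2T)}$.

Since $\theta$ was arbitrary, the theorem follows for $k\le T$. For $k>T$ it is trivial, because the error never exceeds $2$. $\square$

### 5.3 Proof of Theorem 3

Let $M=\lceil\sqrt{n/\log n}\,\rceil$, with $n$ large. We let $X$ be uniform on $[0,nM)$ and construct functions with $|m-m_n|\le1$. Dividing inputs, outputs and bandwidths by $nM$ leaves all $L_1$ errors unchanged and gives the theorem.

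*The densities.* For $j=1,\dots,M-1$ and $k=1,\dots,M$ put
$$h_j=1+\frac j{2M},\qquad b_{kj}=\frac{\sin(\pi kj/M)}{h_j}.$$
Define densities $p$ and $f_j$ on $[0,nM)$ by
$$p(y)=\frac{1+\frac kM\cos(2\pi ky)}{nM},\qquad f_j(y)=\frac{1+\frac{b_{kj}}{2\pi M}\cos(2\pi ky)}{nM}\qquad\text{for }(k-1)n\le y<kn .$$
Each of them gives mass $1/(nM)$ to every interval $[i,i+1)$, $i=0,\dots,nM-1$.

Convolution with $K_h$ multiplies $\cos(2\pi ky)$ by $\sin(2\pi kh)/(2\pi kh)$. So $K_{h_j}*p=f_j$ at all points at distance at least $2$ from $n\mathbb Z$. These points have mass $1-4/n$ under $f_j$, whence
$$\|K_{h_j}*p-f_j\|\le8/n.\tag{13}$$

The sum $\sum_{k=1}^M\sin(\pi kj/M)\sin(\pi kj'/M)$ equals $M/2$ if $j=j'$ and $0$ otherwise. Since $h_j\le3/2$, it follows that $M^{-1}\sum_k(b_{kj}-b_{kj'})^2\ge4/9$ for $j\ne j'$. Using $|b_{kj}-b_{kj'}|\le2$ we get
$$\|f_j-f_{j'}\|=\frac1{\pi^2M}\cdot\frac1M\sum_{k=1}^M|b_{kj}-b_{kj'}|\ge\frac{2}{9\pi^2M}\ge\frac1{45M}.\tag{14}$$

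*The functions.* Let $Q$ and $Q_j$ be the increasing maps of $[0,nM)$ onto itself for which $Q(X)$ has density $p$ and $Q_j(X)$ has density $f_j$. They map each interval $[i,i+1)$ onto itself. For $U=(U_0,\dots,U_{n^3M-1})\in[0,1)^{n^3M}$ put
$$\pi_U(x)=\lfloor x\rfloor+\operatorname{frac}\big(n^2x+U_{\lfloor n^2x\rfloor}\big),$$
where $\operatorname{frac}$ denotes the fractional part. For every $U$, $\pi_U(X)$ is uniform on $[0,nM)$. Take $m_n=Q$ and $m=Q_j\circ\pi_U$. Then $|m-m_n|\le1$ and $f=f_j$.

The artificial data have density $p$. By the Cauchy–Schwarz inequality,
$$\mathbf E\|K_{h_j}*\nu_2-K_{h_j}*p\|\le\int\sqrt{\frac{K_{h_j}*p}{2N}}\le\sqrt{\frac{nM+3}{2N}}\le n^{-3/4},$$
and for $N=\infty$ the left side is zero. With (13) this proves the first inequality of the theorem for all $j$ and $U$.

*The lower bound.* Draw $j$ and $U$ uniformly and independently. With probability at least $1-1/n$, the integers $\lfloor n^2X_i\rfloor$, $i\le n$, are distinct. Condition on all inputs and assume this event.

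Given $j$, the $Y_i$ are then independent. Each $Y_i$ has density $1+b_{kj}\cos(2\pi ky)/(2\pi M)$ on $[\lfloor X_i\rfloor,\lfloor X_i\rfloor+1)$, where $k$ is determined by $X_i$. The Kullback–Leibler divergence of this density from the uniform one is at most the $\chi^2$ divergence, hence at most $(2\pi M)^{-2}$. So the conditional mutual information between $j$ and the data is at most $n(2\pi M)^{-2}\le(\log n)/39$.

By Fano's inequality, every estimate of $j$ errs with conditional probability at least
$$1-\frac{(\log n)/39+\log2}{\log(M-1)},$$
which tends to $37/39$. So for large $n$ its unconditional error probability is at least $1/2$.

Apply this to the index of the density $f_j$ nearest to $\hat f$. By (14), an error implies $\|\hat f-f\|\ge1/(90M)$. The average of $\mathbf E\|\hat f-f\|$ over $j$ and $U$ is therefore at least
$$\frac1{180M}\ge\frac1{200}\sqrt{\frac{\log n}{n}}.$$
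Some fixed pair $(j,U)$ attains at least this average. $\square$
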